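# A GUMBEL LAW FOR THE ALIASING ERROR OF GUYON'S PERIODOGRAM FOR LINEAR FIELDS IN TWO OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guyon's periodogram removes the edge effect, but smoothing it over the Fourier frequencies aliases the longest lags with the shortest ones. This paper determines the size of the resulting uniform error. I consider linear random fields on a lattice of dimension $d\ge2$, with three finite moments, a positive spectral density $f$ and covariances satisfying $\sum\|l\|\,|\gamma_l|<\infty$. The lag window is a product of Lipschitz factors, with lag numbers $m_r$ that diverge more slowly than the sides of the sample and have asymptotically proportional logarithms. The uniform error is then asymptotic in probability to $\|f\|_\infty(2^{d+1}\sum_r\log m_r\prod_r\log m_r)^{1/2}$. After normalization, the maximum and the minimum of the estimator relative to $f$ have independent Gumbel limits, whose location is identified. An analogous law holds for the unsmoothed periodogram at the Fourier frequencies.

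**Keywords:** Spatial data, unbiased periodogram, aliasing, extreme values, Hilbert matrix, Pickands constants.

**AMS subject classifications:** Primary 62M15; secondary 62M40, 60G70.

## 1. INTRODUCTION

Spectral estimates for lattice data are often read through their peaks, for instance when searching for periodicities or preferred directions. It is therefore useful to know how high a peak the estimator can create by itself. This paper answers that question for estimators built from all the unbiased sample covariances.

Let $\{X_t:t\in\mathbb Z^d\}$ be a real stationary field with covariances $\gamma_l$ and spectral density $f(\lambda)=(2\pi)^{-d}\sum_l\gamma_le^{-il\cdot\lambda}$ on $\Pi^d=[-\pi,\pi]^d$. It is observed on $N=\times_{r=1}^d\{1,\dots,n_r\}$, which has $n=\prod_rn_r$ points, and $\bar X$ is the sample mean. To correct the edge bias of Whittle's (1954) periodogram, Guyon (1982) proposed

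$$I_*(\lambda)=(2\pi)^{-d}\sum_{|l_r|<n_r}c^*_le^{-il\cdot\lambda},\qquad c_l^*=\frac{\sum_{t,\,t+l\in N}(X_t-\bar X)(X_{t+l}-\bar X)}{\prod_r(n_r-|l_r|)}.$$

Averaging over the $n$ Fourier frequencies $\omega_j=(2\pi j_r/n_r)_{r\le d}$ gives the smoothed periodogram

$$\widehat f_*(\lambda)=\frac1n\sum_jK_M(\omega_j-\lambda)I_*(\omega_j),\qquad K_M(x)=\sum_{l\in\mathbb Z^d}e^{il\cdot x}\prod_{r=1}^dk(l_r/m_r),$$

with $M=\mathrm{diag}(m_1,\dots,m_d)$. Write $m=\det M$, $L_r=\log m_r$ and $L=\log m$. All limits are taken as $n\to\infty$.

**A.1.** *The window $k$ is real, even and Lipschitz on $\mathbb R$, vanishes outside $(-1,1)$, and $k(0)=1$. For each $r$, the integers $m_r$ satisfy $m_r\to\infty$, $m_r/n_r\to0$ and $L_r/L\to w_r>0$.*

Robinson and Vidal-Sanz (2006) observed that discrete averages of $I_*$ pick up covariances at lags near $n_r$, which rest on very few observations. Vidal-Sanz (2009) argued from this that $\widehat f_*$ could be inconsistent, and studied the uniform behaviour of a truncated substitute. The size of the error that truncation removes was not determined, and I have not found the question raised elsewhere.

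The available extreme value theory concerns other statistics. The maximum of the ordinary periodogram grows like $\log n$ (An, Chen and Hannan, 1983) and has a Gumbel limit (Davis and Mikosch, 1999; Lin and Liu, 2009; Cerovecki, Characiejus and Hörmann, 2020). Gumbel laws for lag windowed estimators are due to Woodroofe and Van Ness (1967) and Liu and Wu (2010), and Ng and Yau (2020) give uniform rates on a lattice. In those problems, ordinates many bandwidths apart are nearly independent. Recent work on the covariances $c_l^*$ treats their bias (Fioravanti and Jentsch, 2026) or consistency after truncation (Falconi, Ferrante and Zorzi, 2022).

The ordinates of $\widehat f_*$ are not nearly independent. Their covariance is essentially a product of $d$ logarithms, and their correlation tends to one at any fixed number of bandwidths. For Gaussian fields whose covariance is a single logarithm, the maximum has a randomly shifted Gumbel limit and a different centering from the independent case (Ding, Roy and Zeitouni, 2017). I show that for $d\ge2$ the extremes of $\widehat f_*/f$ have the classical centering and no random shift. The dependence survives in a product of $d$ Pickands-type constants, and when $d=2$ a fourth cumulant survives as well. Heiny, Jiang, Pham and Qi (2026) give another example, Gaussian and sparsely equicorrelated, in which the Gumbel law withstands strong correlation.

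Section 2 describes the structure of the estimator and the constants in the limit. Section 3 states the limit laws, and Section 4 gives two consequences. The proofs are in the Appendix.

## 2. THE ALIASED ESTIMATOR

### 2.1. Representation as a quadratic form

Summing over the Fourier frequencies gives

$$\widehat f_*(\lambda)=(2\pi)^{-d}\sum_le^{-il\cdot\lambda}\prod_rk(l_r/m_r)\sum_{h:\ h_r\equiv l_r\ (\mathrm{mod}\ n_r),\ |h_r|<n_r}c_h^*.$$

For $1\le s,t\le n_r$, put $p=n_r-s+t$ and

$$H_r(x)_{st}=\frac{k(p/m_r)e^{ipx}}{p},\qquad A^0_r(x)_{st}=\frac{k((s-t)/m_r)e^{-i(s-t)x}}{n_r-|s-t|}.$$

Let $A_r=H_r+H_r^*+A_r^0$ and $\mathbf A(\lambda)=\bigotimes_rA_r(\lambda_r)$. Then

$$(2\pi)^d\widehat f_*(\lambda)=(X-\bar X\mathbf 1)^T\mathbf A(\lambda)(X-\bar X\mathbf 1).\tag{1}$$

I call this the *smoothed case*. If the lags are truncated at $g(n_r)$ with $m_r\le g(n_r)\le n_r-m_r$, as in Vidal-Sanz (2009), only $\bigotimes_rA_r^0$ remains. The aliasing is carried by $H_r$, a modulated Hilbert matrix that joins opposite edges of the sample.

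In the *raw case* I take $m_r=n_r$, let $k$ be the indicator of $(-1,1)$, and replace $A_r^0$ by $n_r^{-1}$ times the identity. The right side of (1) then equals $(2\pi)^dI_*(\lambda)$ at each Fourier frequency, so both cases can be treated together.

### 2.2. Correlation between frequencies

Let $\langle x\rangle$ be the distance from $x$ to $2\pi\mathbb Z$, and define

$$\ell_r(x)=\min\{L_r,\log^+(1/\langle x\rangle)\},\qquad\rho(\lambda)=\prod_r\ell_r(\lambda_r)/L_r.$$

Heuristically, $\widehat f_*/f$ has variance $\sigma^2=\prod_r(2L_r)$ and correlation $\rho(\lambda-\mu)$, and it takes about $m$ distinguishable values. Independent normal values would call for the normalization

$$u^2=2L-\log(4\pi L),\qquad\theta=u/\sigma.$$

Two facts explain why this is correct for $d\ge2$. First, $\theta^2\asymp L^{1-d}$, so $\theta\to0$ and $\theta^2L=O(1)$, which keeps the relevant tails close to normal. Second, fix $1<\nu<1/\max_rw_r$. For large $n$, the weighted arithmetic-geometric mean inequality gives

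$$\prod_rs_r\le\bar s^{\,\nu},\qquad\bar s=\sum_rs_rL_r/L,\quad s_r\in[0,1].\tag{2}$$

Thus the share of variance found at coarse scales is smaller than their share of the logarithm of the number of frequencies. Both facts fail for $d=1$, which is not covered here.

### 2.3. The limiting constants

With $\gamma_E$ denoting Euler's constant, let

$$\kappa=\gamma_E+\int_0^1\frac{k(z)^2-1}z\,dz,\qquad V(v)=\int_0^1k(z)^2\,\frac{1-\cos2\pi vz}z\,dz.$$

Let $W_r$ be a continuous centered Gaussian process with stationary increments and variance $4V(v)/w_r$, and put $\zeta_r=W_r-2V/w_r$. Define

$$\mathcal H_r(R)=E\sup_{0\le v<R}e^{\zeta_r(v)},\qquad\mathcal H_r=\lim_{R\to\infty}\mathcal H_r(R)/R,$$

where $R$ is an integer, and $v$ is restricted to integers in the raw case. These are generalized Pickands constants (Pickands, 1969; Dębicki, 2002). Under the density $e^{\zeta_r(a)}$, the process $\zeta_r(a+\cdot)-\zeta_r(a)$ has the law of $\zeta_r$. Hence $\mathcal H_r(R)$ is subadditive and the limit exists.

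For integers $a,b$, put $p_\pm=a^\pm+b^\pm$, using positive and negative parts, and

$$\psi(a,b)=\sum_{q\ge1}\Big(\frac1q-\frac q{(q+p_+)(q+p_-)}\Big)=O(|a|+|b|).$$

With $\phi=(2\pi)^df$, define

$$\Psi_r(\lambda)=\phi(\lambda)^{-2}\sum_{a,b\in\mathbb Z^d}\gamma_a\gamma_b\,\psi(a_r,b_r)\cos((a+b)\cdot\lambda),$$

$$\Omega(\lambda)=\exp\Big\{\chi+\sum_r\frac{\kappa-\Psi_r(\lambda)}{w_r}\Big\},\qquad\chi=\begin{cases}\pi^4/(9w_1w_2),&d=2,\\0,&d\ge3,\end{cases}$$

$$\Lambda(D)=\frac{\mathcal H_1\cdots\mathcal H_d}{2(2\pi)^d}\int_D\Omega(\lambda)\,d\lambda.$$

## 3. MAIN RESULTS

The following conditions are imposed on the field.

**A.2.** *$X_t=EX_0+\sum_j\beta_j\varepsilon_{t-j}$, where $\sum_j|\beta_j|<\infty$ and the $\varepsilon_j$ are independent and identically distributed, with mean zero, variance one and $E|\varepsilon_0|^3<\infty$.*

**A.3.** *$\sum_l\|l\|\,|\gamma_l|<\infty$, and $f>0$ on $\Pi^d$.*

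Let $D=-D\subset\Pi^d$ be a finite union of closed rectangles, parallel to the axes and with nonempty interiors. The main example is $D=\Pi^d$.

**Theorem 1** *Let $d\ge2$ and assume A.1 to A.3. Then $0<\Lambda(D)<\infty$, and for all real $y_+,y_-$,*

$$\Pr\Big\{\theta\max_D\frac{\widehat f_*}f-u^2\le y_+,\ \ -\theta\min_D\frac{\widehat f_*}f-u^2\le y_-\Big\}\to\exp\{-\Lambda(D)(e^{-y_+}+e^{-y_-})\}.$$

**Theorem 2** *Let $d\ge2$, assume A.2 and A.3, and suppose that $\log n_r/\log n\to w_r>0$ for each $r$. Then the conclusion of Theorem 1 holds for $I_*$, with the extremes taken over the Fourier frequencies in $D$ (modulo $2\pi$) and with the constants of the raw case.*

The normalization in Theorem 1 depends only on the lag numbers, so it is the same however large the sample is relative to them. The law of the innovations does not affect the limit. The troughs below zero have the same limit law as the peaks, and are asymptotically independent of them.

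The term $\chi$ comes from the trace of the fourth power of the Hilbert matrix. It equals $4\pi^4/9\approx43$ when $w_1=w_2$. The proof expands in powers of $\pi^d\theta$, which decreases only logarithmically, so the limit should not be expected to give accurate critical values at ordinary sample sizes.

## 4. UNIFORM ERROR AND HIDDEN PERIODICITIES

**Corollary 1** *Under the conditions of Theorem 1, let $a_n=(2^{d+1}L\prod_rL_r)^{1/2}$. Then $\max\widehat f_*/a_n$, $-\min\widehat f_*/a_n$ and $\|\widehat f_*-f\|_\infty/a_n$ all converge in probability to $\|f\|_\infty$.*

For $d=2$ and $m_1=m_2$, the uniform error is asymptotic to $4\|f\|_\infty(\log m_1)^{3/2}$. The inconsistency suspected by Vidal-Sanz (2009) therefore occurs for every window and every sequence of lag numbers allowed by A.1. Replacing $\widehat f_*$ by its positive part leaves the leading term unchanged.

Fisher's statistic for hidden periodicities can also be formed from $I_*$.

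**Corollary 2** *Under the conditions of Theorem 2, let the $X_t$ be independent and identically distributed. Then*

$$\Pr\Big\{\theta\max_j\frac{(2\pi)^dI_*(\omega_j)}{c_0^*}-u^2\le y\Big\}\to\exp\Big\{-\tfrac12\mathcal H_1\cdots\mathcal H_d\,e^{\chi+\gamma_E\sum_r1/w_r}\,e^{-y}\Big\}.$$

The statistic is thus asymptotically distribution free. Its order is $(\log n)^{(d+1)/2}$, compared with $\log n$ for the ordinary periodogram.

## APPENDIX

Both cases are treated at once, and I take $EX_0=0$. Positive constants $c,C$ do not depend on $n$, which is assumed large. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ the Frobenius norm. Put $Q(\lambda)=X^T\mathbf A(\lambda)X$, an even trigonometric polynomial of degree less than $m_r$ in $\lambda_r$. For $s\in N$, let $\varpi_s=\prod_r1/\min(s_r,n_r+1-s_r)$. Note that $\sum_s\varpi_s^p=O(1)$ for each $p>1$.

### Part 1. Lemmas

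Lemma 1 concerns a single coordinate, so the index $r$ is dropped and $\varpi_s$ has a single factor. Let $\bar A_{st}=1/(n-|s-t|)$, $(S_a)_{st}=1\{s-t=a\}$ and $\dot A=m^{-1}dA/dx$. Write $T_{ab}(x,x')=\mathrm{tr}(A(x)S_aA(x')S_b)$.

**Lemma 1** *Let each of $A',A'',A'''$ be a value of $A$ or of $\dot A$. The following hold uniformly in the frequencies.*

*(i) Entrywise $|A'|\le C\bar A$. Also $\|A'\|\le C$, $\|A'\|_2^2\le C\log m$, $|\mathrm{tr}(\dot A(x)S_aA'S_b)|\le C$, and*

$$|\mathrm{tr}(A'S_aA''S_bA'''S_e)|\le C(1+|a|)(1+|b|)(1+|e|).$$

*(ii) $T_{ab}(x,x')=2e^{i(a+b)x}\ell(x-x')+O(1+|a|+|b|)$.*

*(iii) For fixed $a,b,v,v'$,*

$$T_{ab}\Big(x+\frac{2\pi v}m,x+\frac{2\pi v'}m\Big)=2e^{i(a+b)x}\{\log m+\kappa-V(v-v')-\psi(a,b)\}+o(1).$$

*(iv) $|(A(x)S_aA(x'))_{st}|\le C\varpi_s\varpi_t/\langle x-x'\rangle$ and $|(A(x)\mathbf 1)_s|\le C\varpi_s/\langle x\rangle$.*

*(v) $\mathrm{tr}A(x)^4\sim(4\pi^2/3)\log m$.*

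**Proof.** (i) The entrywise bound is immediate, and Hilbert's inequality gives $\|\bar A\|\le2\pi$. The matrix $A^0$ has entries $O(1/n)$ on $o(n)$ diagonals, and $\|H\|_2^2\le C\sum_{p<m}1/p$. This gives the Frobenius bound for $A$. The matrix $\dot A$ has entries $O(1/m)$ on $O(m)$ diagonals, and every diagonal of $\bar A$ sums to one. This gives the bounds involving $\dot A$.

For the last bound, $\bar AS_a\le(1+|a|)\bar A$ entrywise. Ordering three indices and letting $n-p$ be their range,

$$\mathrm{tr}\bar A^3\le6\sum_{p=1}^n\sum_{q=p}^n\frac1{q(n+p-q)}\le\frac{12}n\sum_{p=1}^n\sum_{q=p}^n\frac1q=12.$$

(ii) and (iii). Expand $T_{ab}=\sum_{s,t}A(x)_{st}A(x')_{t-a,s+b}$. Summing along diagonals shows that the terms containing $A^0$ contribute $o(1)$. The terms containing $H$ twice, or $H^*$ twice, require $0<|s-t|<|a+b|$. They contribute $O(|a+b|)$, and $o(1)$ for fixed $a,b$.

In the term pairing $H(x)$ with $H(x')^*$, the diagonal $n-s+t=q+p_+$ contains exactly $q$ allowed pairs. The other mixed term is analogous. Together they equal

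$$e^{i(p_+x-p_-x')}\Sigma(x-x')+e^{i(p_+x'-p_-x)}\overline{\Sigma(x-x')},$$

where

$$\Sigma(z)=\sum_{q\ge1}\frac{q\,e^{iqz}}{(q+p_+)(q+p_-)}\,k\Big(\frac{q+p_+}m\Big)k\Big(\frac{q+p_-}m\Big).$$

Let $\Sigma_0(z)=\sum_{q\ge1}k(q/m)^2e^{iqz}/q$. For either type of window, $|\Sigma-\Sigma_0|\le C(|a|+|b|)$. If $a,b$ are fixed and $z\to0$, then $\Sigma-\Sigma_0\to-\psi(a,b)$.

Since $k(q/m)^2=1+O(q/m)$ for $q<m$, summation by parts beyond $q=1/\langle z\rangle$ gives $\Sigma_0(z)=\ell(z)+O(1)$. Riemann sums give $\mathrm{Re}\,\Sigma_0(2\pi v/m)=\log m+\kappa-V(v)+o(1)$. Both phase factors are within $(|a|+|b|)\langle x-x'\rangle$ of $e^{i(a+b)x}$, and $\langle z\rangle\ell(z)\le C$. This proves (ii) and (iii).

(iv) Write $A(x)_{st}=e^{itx}b_s(t)$. Extended by zero, $b_s$ has total variation at most $C\varpi_s$, as is seen separately for $H$, $H^*$ and $A^0$. Both bounds follow by summation by parts.

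(v) Let $\mathsf H=(1/(i+j-1))_{i,j\le m/2}$. Up to a perturbation of bounded Frobenius norm, $A(x)$ is unitarily equivalent to $\begin{pmatrix}0&\mathsf H\\\mathsf H&0\end{pmatrix}\oplus0$. Hence $\mathrm{tr}A^4=2\,\mathrm{tr}\mathsf H^4+O(\sqrt{\log m})$. The remaining asymptotics are classical (Widom, 1966). To check the constant, note that

$$(\mathsf H^2)_{ij}=\frac{\log(i/j)}{i-j}+O\Big(\frac1{ij}+\frac1m\Big),$$

where the ratio is read as $1/i$ if $i=j$. Therefore

$$\|\mathsf H^2\|_2^2\sim2\log m\int_0^1\frac{\log^2z}{(1-z)^2}\,dz=\frac{2\pi^2}3\log m.\qquad\blacksquare$$

In Lemmas 2 to 6 the field is Gaussian. Thus $X=\Gamma^{1/2}\xi$ with $\xi$ standard normal, where $\Gamma=\sum_a\gamma_a\bigotimes_rS_{a_r}$ has bounded norm.

Put $\lambda_v=(2\pi v_r/m_r)_r$. The $m$ *cells* are the sets $\{\lambda_{j+v}:v\in\Box\}$, indexed by integer vectors $j$ modulo $(m_r)$. Here $\Box=[0,1]^d$ in the smoothed case and $\Box=\{0\}$ in the raw case. Define

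$$U_j(v)=\theta\,\frac{Q(\lambda_{j+v})-EQ(\lambda_{j+v})}{\phi(\lambda_j)},\qquad U_j=U_j(0),$$

$$Z_j^\pm=\max_{v\in\Box}\{\pm U_j(v)\}-u^2,\qquad O_j=\max_{v\in\Box}|U_j(v)-U_j|.$$

For a set $D'$, let $Z^\pm(D')=\max_{\lambda_j\in D'}Z_j^\pm$. Fix $0<\delta_0<\pi/4$ and let

$$G=\{\lambda:\ \lambda_1>0,\ \ \delta_0\le|\lambda_r|\le\pi-\delta_0\text{ for all }r\}.$$

For $\alpha\subset\{1,\dots,d\}$, let $\partial^\alpha=\prod_{r\in\alpha}\partial/\partial v_r$. Call a variable *admissible* if it is an integral of the variables $\partial^\alpha U_j(v)$, $v\in[0,1]^d$, against a signed measure on $(\alpha,j,v)$ with total variation $O(1)$. It can be written as $\xi^TB\xi-\mathrm{tr}B$ with $B$ real symmetric. Call it *local* if its covariance with every admissible variable is $O(1)$. All estimates are uniform, given the bounds implicit in these definitions.

**Lemma 2** *(i) Matrices of admissible variables satisfy $\|B\|=O(\theta)$, $\|B\|_2^2=O(L)$ and $\mathrm{tr}(B_1B_2B_3)=O(\theta)$. For admissible $F$, $\log Ee^F=\frac12\mathrm{Var}F+O(1)$. The variables $\partial^\alpha U_j(v)$ with $\alpha\ne\emptyset$, and $U_{j+i}(v)-U_j$ with $i$ bounded, are local.*

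*(ii) $\mathrm{Cov}(U_j,U_{j'})=u^2\{\rho(\lambda_j-\lambda_{j'})+\rho(\lambda_j+\lambda_{j'})\}+O(1)$. If both frequencies lie in $G$, then $u^2\rho(\lambda_j+\lambda_{j'})=O(1)$.*

*(iii) If $\lambda_j\to\lambda\in G$, then $Ee^{\pm U_j}\sim e^{u^2/2}\Omega(\lambda)$, and for fixed $i,i',v,v'$,*

$$\mathrm{Cov}(U_{j+i}(v),U_{j+i'}(v'))=u^2+\sum_r\frac2{w_r}\{\kappa-\Psi_r(\lambda)-V(i_r+v_r-i'_r-v'_r)\}+o(1).$$

**Proof.** (i) The norm bounds follow from Lemma 1(i). For the triple trace, expand each $\Gamma$. Use the last bound of Lemma 1(i) in one coordinate, and the bound $CL$ given by the norms in the others. By A.3 the result is $O(\theta^3L^{d-1})=O(\theta)$. The claim on $Ee^F$ follows from $\theta^2L=O(1)$ and

$$\log Ee^F=\sum_{q\ge2}\frac{2^{q-1}}q\mathrm{tr}B^q=\tfrac12\mathrm{Var}F+2\,\mathrm{tr}B^4+O(\theta+\theta^3L).\tag{3}$$

Since $\mathbf A(\mu)^T=\mathbf A(-\mu)$,

$$\mathrm{Cov}(Q(\lambda),Q(\mu))=\sum_\pm\sum_{a,b}\gamma_a\gamma_b\prod_rT_{a_rb_r}(\lambda_r,\pm\mu_r).\tag{4}$$

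Each factor is $O(L)$, and a derivative in $v_r$ makes the $r$-th factor $O(1)$. As $\theta^2L^{d-1}=O(1)$, derivatives are local. So are increments, because changing the denominator $\phi(\lambda_j)$ has relative effect $O(1/\min_rm_r)$.

(ii) Replace the factors of (4) one at a time, using Lemma 1(ii) and A.3. This gives

$$\phi(\lambda)^2\sigma^2\{\rho(\lambda-\mu)+\rho(\lambda+\mu)\}+O(L^{d-1}).$$

One factor $\phi(\lambda)$ may be changed to $\phi(\mu)$, since $\phi$ is even and Lipschitz and $\langle z\rangle\ell_r(z)\le C$. On $G$ we have $\ell_1(\lambda_1+\mu_1)=O(1)$, which gives the second claim.

(iii) In the term of (4) with the minus sign, every factor is $O(\min\{L,1+|a_r|+|b_r|\})$. That term is $o(L^{d-1})$ by dominated convergence. In the other term, replace the factors one at a time using Lemma 1(iii), with Lemma 1(ii) providing domination. Since $u^2/L_r\to2/w_r$, the covariance formula follows.

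By (3), it remains to show that $2\,\mathrm{tr}B^4\to\chi$ for the matrix $B$ of $U_j$. For $d\ge3$ this quantity is $O(\theta^2L)=o(1)$. Let $d=2$ and write

$$B=\tfrac\theta2(B_++B_-),\qquad B_\pm=\Gamma^{1/2}\mathbf A(\pm\lambda_j)\Gamma^{1/2}/\phi(\lambda_j).$$

Lemma 1(iv) gives $\|B_+B_-\|_2=O(1)$, so the mixed terms of $\mathrm{tr}(B_++B_-)^4$ are $O(L)$. By Lemma 1(ii),

$$\|A(x)S_a-e^{iax}A(x)\|_2^2\le2T_{00}(x,x)-2\,\mathrm{Re}\,e^{-iax}T_{a0}(x,x)\le C(1+|a|).$$

Hence $\|\mathbf A\Gamma-\phi\mathbf A\|_2=O(L^{1/2})$ and $\mathrm{tr}B_\pm^4=\mathrm{tr}\mathbf A^4+O(L^{3/2})$. By Lemma 1(v),

$$2\,\mathrm{tr}B^4\sim\tfrac14\theta^4(4\pi^2/3)^2L_1L_2\to\chi.\qquad\blacksquare$$

For admissible $F$ with matrix $B$, let $E_F$ denote expectation under the density $e^F/Ee^F$. Under this law $\xi$ is centered normal with covariance $(I-2B)^{-1}=I+O(\theta)$. A standard normal quadratic form with eigenvalues $b_i$ has characteristic function of modulus $\prod_i(1+4b_i^2)^{-1/4}$ at the point 1. Therefore, for admissible $F'$,

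$$|E_Fe^{iF'}|\le\exp(-\mathrm{Var}F'/8).\tag{5}$$

Esseen's (1968) inequality bounds the probability that a random vector falls in a unit cube by a constant times the integral over $[-1,1]^q$ of the modulus of its characteristic function. Let $q\le2$, and suppose that the covariance matrix of $U_{j_1},\dots,U_{j_q}$ has all eigenvalues at least $u^2/4$. Then (5) gives

$$\sup_zE_F\,1\{(U_{j_1},\dots,U_{j_q})\in z+[0,1]^q\}\le Cu^{-q}.\tag{6}$$

**Lemma 3** *Under this eigenvalue condition, for admissible $F$, any cell $j'$, $\tau\in[1/2,1]$ and $y\in\mathbb R$,*

$$E\Big[e^{F+O_{j'}}\prod_{i\le q}1\{Z_{j_i}^+>y\}\Big]\le Cu^{-q}\exp\Big\{-q\tau(u^2+y)+\tfrac12\mathrm{Var}\Big(F+\tau\sum_{i\le q}U_{j_i}\Big)\Big\}.$$

*Without the condition, the bound holds with $u^{-q}$ omitted. Any pair $(Z^+_{j_i},U_{j_i})$ may be replaced by $(Z^-_{j_i},-U_{j_i})$.*

**Proof.** With $z=U_j-u^2-y$, we have $1\{Z_j^+>y\}\le e^{2O_j}e^{\tau z}e^{-|z|/2}$. Also

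$$O_j\le\sum_{\alpha\ne\emptyset}\int_{[0,1]^\alpha}|\partial^\alpha U_j(v_\alpha,0)|\,dv_\alpha.$$

By Jensen's inequality and $e^{|x|}\le e^x+e^{-x}$, the variable $\exp(O_{j'}+2\sum_iO_{j_i})$ is at most twice an average of variables $e^{F'}$ with $F'$ local. For each $F'$, change the measure by $F+F'+\tau\sum_iU_{j_i}$. Lemma 2(i) evaluates the normalizing constant, and $F'$ changes the variance by $O(1)$. By (6), the product of the factors $e^{-|z|/2}$ has expectation $O(u^{-q})$. It is always at most one. ∎

The next lemma uses a change of measure as in Dieker and Yakir (2014), and the Fourier proof of the local limit theorem (Breiman, 1968, Ch. 10). Note that $e^{-u^2/2}\sim u\sqrt{2\pi}/m$.

**Lemma 4** *If $\lambda_j\to\lambda\in G$ and $R,y$ are fixed, then*

$$m\Pr\Big\{\max_{i\in\{0,\dots,R-1\}^d}Z^\pm_{j+i}>y\Big\}\to\Omega(\lambda)e^{-y}\prod_r\mathcal H_r(R).$$

**Proof.** The two signs are treated identically, so take the plus sign. Put $Y=U_j-u^2$, $\Delta(i,v)=U_{j+i}(v)-U_j$, $\Delta^*=\max\Delta\ge0$ and $E_*=E_{U_j}$. Let $B_0$ be the matrix of $U_j$. If $F$ is admissible with matrix $B$, expanding $(I-2B_0)^{-1}$ gives

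$$E_*F=\mathrm{Cov}(F,U_j)+O(\theta+\theta^2\|B\|_2\|B_0\|_2).$$

Variances change by a factor $1+O(\theta)$, and all operator norms tend to zero, so the central limit theorem for Gaussian quadratic forms applies. By Lemma 2(iii), under $E_*$ the pair $(Y/u,\Delta)$ converges in finite-dimensional distributions to a standard normal variable and an independent process $\zeta(i,v)=\sum_r\zeta_r(i_r+v_r)$. The $\zeta_r$ are independent.

Let $g_0(z)=z^{-2}\sin^2z+(z-\pi/2)^{-2}\cos^2z$. Then $g_0(z)\asymp(1+z^2)^{-1}$, and $g_0(z)=\int\widehat g_0(\tau)e^{i\tau z}d\tau$ with $\widehat g_0$ continuous and compactly supported. Define the finite measure

$$\pi_n(\cdot)=u\sqrt{2\pi}\,E_*[g_0(Y)\,1\{(Y,\Delta)\in\cdot\}].$$

If $F$ is a fixed linear combination of values of $\Delta$,

$$u\sqrt{2\pi}\,E_*[g_0(Y)e^{i\tau_0Y+iF}]=\sqrt{2\pi}\int\widehat g_0(\tau/u-\tau_0)\,E_*e^{i\tau Y/u+iF}\,d\tau.$$

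By (5) the integrand is bounded by $Ce^{-c\tau^2}$. Lévy's continuity theorem shows that $\pi_n$ converges to $g_0(z)dz\otimes\mathrm{law}(\zeta)$ in finite-dimensional distributions.

For local $F'$, Lemma 2(i) and (6) give $uE_*[g_0(Y)e^{F'}]\le C$. By Jensen's inequality as in Lemma 3, $\int e^{3\Delta^*}d\pi_n$ is bounded. So is the $\pi_n$-integral of $\sum_i\sum_{\alpha\ne\emptyset}\int|\partial^\alpha\Delta(i,v)|^2dv$ in the smoothed case. This quantity controls the Hölder seminorm of order $1/2$ on each cell. Hence $\pi_n$ is tight, and it converges weakly for the uniform topology in $\Delta$.

Finally,

$$m\Pr\{Y+\Delta^*>y\}=\frac{mEe^Y}{u\sqrt{2\pi}}\int\frac{e^{-z}\,1\{z+\Delta^*>y\}}{g_0(z)}\,d\pi_n.$$

The first factor tends to $\Omega(\lambda)$. The integrand is at most $Ce^{2\Delta^*}$, so it is uniformly integrable, and it is continuous almost everywhere for the limit measure. The integral therefore tends to $e^{-y}E\max e^\zeta=e^{-y}\prod_r\mathcal H_r(R)$. ∎

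The *type* of a pair of cells $j,j'$ is the integer vector $h$ such that $e^{h_r}\le1+|j_r-j_r'|<e^{h_r+1}$, with distances taken modulo $m_r$. Put $|h|=\sum_rh_r$. Fix $\epsilon_0\in(0,1/4)$ with $\epsilon_0^{\nu-1}\le1/4$. Call the pair *close* if $|h|\le(1-\epsilon_0)L$, and *far* otherwise.

**Lemma 5** *(i) For all $y$, $\sum_j\Pr\{Z_j^\pm>y\}\le C(e^{-y}+e^{-y/2})$. For fixed $y$, the cells with $\lambda_j\notin G\cup-G$ contribute at most $C\delta_0^c+o(1)$, with $C,c$ independent of $\delta_0$. Every other cell contributes $O(1/m)$.*

*In (ii) and (iii), all frequencies lie in $G$ and the thresholds are bounded.*

*(ii) If the pair is far, or the signs are opposite,*

$$\Pr\{Z_j^\pm>y,\ Z_{j'}^\pm>y'\}\le Cm^{-2}\exp\Big\{\tfrac12\sum_r\ell_r(\lambda_{j,r}-\lambda_{j',r})\Big\}.$$

*(iii) For $K\ge1$, and likewise with two minus signs,*

$$\Pr\{Z_j^+>y,\text{ and }Z_{j'}^+>y\text{ for some }j'\text{ close to }j\text{ with }\|j-j'\|_\infty>K\}\le Cm^{-1}K^{-c}.$$

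**Proof.** (i) Apply Lemma 3 with $\tau=1/(1+\rho)$, where $\rho=\rho(2\lambda_j)$. The bound is $Cm^{-1}\exp\{-\tau y+L\rho/(1+\rho)\}$. By (2), and since $\max_{[0,1]}s^{\nu-1}/(1+s^\nu)<1$,

$$L\rho/(1+\rho)\le(1-c)\sum_r\ell_r(2\lambda_{j,r}).$$

Now sum over $j$, using the integrability of $\langle2x\rangle^{c-1}$. Points with $\langle2\lambda_{j,r}\rangle=0$ contribute $O(m_r^{-c})$.

(ii) We may take $y=y'$. For a pair of type $h$, $\ell_r(\lambda_{j,r}-\lambda_{j',r})=L_r-h_r+O(1)$. Hence

$$\mathrm{Cov}(U_j,U_{j'})=u^2\rho_h+O(1),\qquad\rho_h=\prod_r(1-h_r/L_r).$$

For far pairs, (2) gives $\rho_h\le1/4$ and $u^2\rho_h\le(L-|h|)/2$. Lemma 3 with $\tau=1$ gives the bound $Cm^{-2}e^{u^2\rho_h}$, as required. For opposite signs it gives $Cm^{-2}$ if $\rho_h\le1/2$, and $Ce^{-3u^2/2}\le Cm^{-2}$ otherwise.

(iii) I separate a coarse component, in the spirit of Bramson's (1978) truncated second moment method. Fix a close type $h$. Let $\bar U$ be the average of $U_i$ over the product set

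$$\{i:\ \lambda_i\in G,\ \ |i_r-j_r|<e^{h_r+1}\text{ for all }r\}.$$

Its $r$-th factor has cardinality of order $e^{h_r}$. For any $i'$ in this set, the average over $i$ of $\ell_r(\lambda_{i,r}-\lambda_{i',r})$ is $L_r-h_r+O(1)$. Thus $\mathrm{Cov}(U_{i'},\bar U)$ and $\mathrm{Var}\,\bar U$ both equal $u^2\rho_h+O(1)$.

Put $F_i=U_i-\bar U$ and $b=u^2(1-\rho_h)$, and let the pair $j,j'$ have type $h$. Then $\mathrm{Var}F_j$, $\mathrm{Var}F_{j'}$ and $\mathrm{Cov}(U_j,F_j)$ equal $b+O(1)$, while $\mathrm{Cov}(U_j,F_{j'})=O(1)$. By (2) and the convexity of $s^\nu$,

$$b\ge u^2\,\frac{1-\epsilon_0^\nu}{1-\epsilon_0}\,\frac{|h|}L\ge2(1+c)|h|.\tag{7}$$

Let $\eta>0$ be small. Applying Lemma 3 with $\tau=1$, and with $F=0$, $F=-\eta F_j$ and $F=F_{j'}$ in turn, gives

$$\begin{aligned}\Pr\{U_j-u^2>\eta b\}&\le Cm^{-1}e^{-\eta b},\\ \Pr\{Z_j^+>y,\ F_j\le(1-\eta)b\}&\le Cm^{-1}e^{-\eta^2b/2},\\ \Pr\{Z_j^+>y,\ F_{j'}+O_{j'}>y+(1-2\eta)b\}&\le Cm^{-1}e^{-(1-4\eta)b/2}.\end{aligned}$$

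If $Z_j^+$ and $Z_{j'}^+$ both exceed $y$, one of these events occurs, because $F_{j'}=U_{j'}-U_j+F_j$. Only the third event depends on $j'$, and there are at most $Ce^{|h|}$ choices of $j'$. By (7), the total is at most $Cm^{-1}e^{-c|h|}$ when $\eta$ is small enough. Summing over the types with $|h|\ge\log K-1$ completes the proof. ∎

**Lemma 6** *Suppose that $\langle\lambda_r\pm\mu_r\rangle\ge\delta>0$ for all $r$, $\lambda\in D'$ and $\mu\in D''$. If $\Phi_1$ and $\Phi_2$ are fixed bounded smooth Lipschitz functions of $Z^\pm(D')$ and $Z^\pm(D'')$ respectively, then $\mathrm{Cov}(\Phi_1,\Phi_2)\to0$.*

**Proof.** The Gaussian covariance identity (see Chatterjee, 2014) states that

$$\mathrm{Cov}(\Phi_1,\Phi_2)=\int_0^1E[\nabla\Phi_1(\xi)\cdot\nabla\Phi_2(\xi_z)]\,dz,\qquad\xi_z=z\xi+\sqrt{1-z^2}\,\xi',$$

where $\xi'$ is an independent copy of $\xi$. Almost everywhere, the gradient of a maximum is the gradient at a maximizer. Put

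$$\Xi(\lambda,\mu)=X^T\mathbf A(\lambda)\Gamma\mathbf A(\mu)\Gamma^{1/2}\xi_z.$$

Since $\theta^2L=O(1)$, it suffices to show that $E\sup|\Xi|=o(L)$ uniformly in $z$, where the supremum is over $\min_r\langle\lambda_r-\mu_r\rangle\ge\delta/2$.

Centered Gaussian quadratic forms have exponential tails on the scale of their standard deviations. So the maximum modulus of $m^C$ such forms, each with standard deviation at most $\varsigma$, has expectation $O(\varsigma L)$. At all frequencies, $\Xi$ has mean and standard deviation $O(L^d)$. Bernstein's inequality for trigonometric polynomials therefore lets us restrict to a grid of mesh $2\pi/m^2$, with expected error $o(1)$.

On the separated set, Lemma 1(iv) bounds the entries of $\mathbf A(\lambda)\Gamma\mathbf A(\mu)$ by $C\varpi_s\varpi_t$. For fixed $K$, there are boundedly many entries with $\varpi_s,\varpi_t\ge1/K$, and they contribute $O(1)$ to $E\sup|\Xi|$. The other entries give a form with mean at most $C\sum\varpi_s\varpi_t|\gamma_{s-t}|\le C$ in modulus, and standard deviation at most $CK^{-1/4}$. Hence $\limsup L^{-1}E\sup|\Xi|\le CK^{-1/4}$ for every $K$. ∎

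**Lemma 7** *Let $\tilde\varepsilon_t$ be independent centered variables with bounded third absolute moments. Suppose $|g_t(\lambda)|\le b_t$, where either the $g_t$ are trigonometric polynomials on $\Pi^d$ of degree less than $m_r$ in $\lambda_r$, or $\lambda$ ranges over at most $m$ points. Then, for $1\le p\le2$,*

$$\Big(E\sup_\lambda\Big|\sum_{t\in N}g_t(\lambda)\tilde\varepsilon_t\Big|^3\Big)^{1/3}\le CL^{1-1/p}\|b\|_{\ell^p}.$$

**Proof.** By Bernstein's inequality it is enough to consider $Cm$ frequencies. For $p=2$, symmetrize and apply Hoeffding's inequality conditionally on the $\tilde\varepsilon_t$. The resulting bound is

$$C\sqrt L\,\Big\{E\Big(\sum_tb_t^2\tilde\varepsilon_t^2\Big)^{3/2}\Big\}^{1/3}\le C\sqrt L\,\|b\|_{\ell^2}.$$

For general $p$, apply this to the terms with $b_t\le L^{-1/p}\|b\|_{\ell^p}$, and the triangle inequality to the others. ∎

### Part 2. Main Proofs

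**Proof of Theorems 1 and 2**

Steps 2 and 3 prove the limit law for $Q/\phi$. Step 4 restores the sample mean.

*Step 1. Positivity.* Take a Gaussian field and a cube of $R^d$ cells at an interior point $\lambda$ of $G$. Keep the cells of a sublattice with spacing $K+1$. The events that a given retained cell is the only retained cell with $Z^+_j>0$ are disjoint. For large $n$, all pairs in the cube are close. Since $\mathcal H_r(1)\ge1$, Lemmas 4 and 5(iii) give

$$\Omega(\lambda)\prod_r\mathcal H_r(R)\ge\lfloor R/(K+1)\rfloor^d\,\{\Omega(\lambda)-CK^{-c}\}.$$

Fixing $K$ large and letting $R\to\infty$ gives $\prod_r\mathcal H_r>0$. As $\Omega$ is positive and continuous, $0<\Lambda(D)<\infty$.

*Step 2. Gaussian fields.* Summing along diagonals gives $EQ=O(1)$, and Lemma 5(i) gives $\max_{j,v}|U_j(v)|=O_p(L)$. Hence $\theta Q/\phi$, evaluated at $\lambda_{j+v}$, equals $U_j(v)+o_p(1)$ uniformly. Only $o(m)$ cells meet the boundary of $D\cap G$. By evenness and Lemma 5(i), it is enough to prove the limit law for $Z^\pm(D\cap G)$ with $2\Lambda(D\cap G)$ in place of $\Lambda(D)$, and then let $\delta_0\to0$.

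Partition $D\cap G$ into finitely many rectangles $D_i$ with sides at most $\delta$. Call $D_i$ and $D_{i'}$ *neighbours* if they fail the separation condition of Lemma 6. Each rectangle is its own neighbour. Frequencies in neighbouring rectangles satisfy $\langle\lambda_r\pm\mu_r\rangle\le3\delta$ for some $r$ and some sign. The sum of the bounds in Lemma 5(ii) over all such pairs of cells is therefore at most

$$C\delta^{1/2}+o(1).\tag{8}$$

Let $P_i^\pm=\Pr\{Z^\pm(D_i)>y_\pm\}$. Fill $D_i$ with cubes of $R^d$ cells, separated by corridors of width $K=\lfloor\sqrt R\rfloor$. The omitted cells have total exceedance probability $O(K/R)+o(1)$. Let $N_i^\pm$ count the cubes in $D_i$ that contain an exceedance. Lemma 4 holds along every convergent sequence of frequencies, hence uniformly, and so

$$\lim_{R\to\infty}\lim_{n\to\infty}EN_i^\pm=2\Lambda(D_i)e^{-y_\pm}.$$

Moreover,

$$0\le EN_i^\pm-\Pr\{N_i^\pm\ge1\}\le E[N_i^\pm\,1\{N_i^\pm\ge2\}].$$

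By Lemma 5(iii) and (8), the sum over $i$ of the right side is at most $CK^{-c}+C\delta^{1/2}+o(1)$. Letting $R\to\infty$,

$$\limsup_n\sum_{i,\pm}|P_i^\pm-2\Lambda(D_i)e^{-y_\pm}|\le C\delta^{1/2}.\tag{9}$$

Next consider pairs of the events $\{Z^\pm(D_i)>y_\pm\}$ whose rectangles are neighbours. Let $b_1$ be the sum of the products of their probabilities, and $b_2$ the sum of their joint probabilities over distinct events. Since $P_i^\pm\le C|D_i|+o(1)$, we have $\limsup b_1\le C\delta$.

For $b_2$, exceedances within $K$ cells of the boundary of a rectangle have probability $o(1)$ for each fixed $K$. By Lemma 5(iii), with $K$ arbitrary, close pairs of equal sign in different rectangles then contribute $o(1)$. All other pairs are covered by (8). Hence $\limsup b_2\le C\delta^{1/2}$.

Take a subsequence along which the vector $(Z^\pm(D_i))_i$ converges in law, allowing infinite values. By Lemma 6, the limit variables of each rectangle are independent of those of all its non-neighbours jointly. For finitely many events with this independence property, Arratia, Goldstein and Gordon (1989, Theorem 1) show that the probability that none occurs is within $b_1+b_2$ of $\exp(-\sum\text{probabilities})$.

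Apply this in the limit, at thresholds that are not atoms, and extend to all thresholds by monotonicity. Together with (9), it gives the required law up to an error $C\delta^{1/2}$. Since $\delta$ is arbitrary, the Gaussian case is proved.

*Step 3. General innovations.* I use Lindeberg's replacement method with a smoothed maximum, as in Chatterjee (2005). The coefficient of $\varepsilon_i^2$ in $Q$ is

$$q_i(\lambda)=\sum_{a,a'}\beta_a\beta_{a'}\mathbf A(\lambda)_{i+a,i+a'},$$

where entries outside $N$ are zero. Summing along diagonals gives $\sum_i\sup|q_i|\le C$. So we may replace $Q$ by $Q^\circ=Q-\sum_iq_i\varepsilon_i^2$, which is affine in each $\varepsilon_i$.

The slope $Q_i^\circ=\partial Q^\circ/\partial\varepsilon_i$ does not involve $\varepsilon_i$, and equals

$$2\sum_{a,a'}\beta_a\beta_{a'}\sum_{t\ne i+a'}\mathrm{Re}\,\mathbf A(\lambda)_{i+a,t}\,\varepsilon_{t-a'}.$$

Row $s$ of $\bigotimes_r\bar A_r$ has $\ell^{7/4}$ norm at most $C\varpi_s^{3/7}$. Lemma 7, with Minkowski's and Young's inequalities, gives

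$$\sum_iE\sup|Q^\circ_i|^3\le CL^{9/7}\sum_s\varpi_s^{9/7}\le CL^{9/7}.\tag{10}$$

This remains true when any of the innovations are replaced by independent standard normal variables.

Let $\mathcal G$ be a regular grid with $\lfloor L^2\rfloor$ points per side in each cell, or the set of Fourier frequencies in the raw case. By Bernstein's inequality, whenever $\theta\max_{\mathcal G}|Q^\circ|=O_p(L)$, restricting to $\mathcal G$ changes the extremes of $\theta Q^\circ/\phi$ by $o_p(1)$. This condition holds for Gaussian fields. In general it follows from the limit law on the grid with $D=\Pi^d$. So it is enough to transfer the limit law on the grid.

Put $Y^\pm=\pm\theta Q^\circ/\phi-u^2$, $b=L^{1/20}$ and $F_b^\pm=b^{-1}\log\sum_{\mathcal G\cap D}e^{bY^\pm}$. Deterministically,

$$2F_{2b}^\pm-F_b^\pm\le\max_{\mathcal G\cap D}Y^\pm\le F_b^\pm.\tag{11}$$

In the Gaussian case, Lemma 5(i) implies $\sum_je^{2Z_j^\pm}=O_p(1)$, and hence $\sum_{\mathcal G}e^{2Y^\pm}=O_p(L^{2d})$. Since the maximum is tight,

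$$0\le F_b^\pm-\max Y^\pm\le b^{-1}\log\sum e^{2(Y^\pm-\max Y^\pm)}=o_p(1),$$

and the same holds with $2b$ in place of $b$.

Let $\Phi$ be a bounded smooth function of the four variables $F_b^\pm,F_{2b}^\pm$, with bounded derivatives. Its third derivative in $\varepsilon_i$ is at most $Cb^2\theta^3\sup|Q_i^\circ|^3$ in modulus. Replace the innovations by normal ones, one at a time. The first two moments agree, so by Taylor's formula and (10), $E\Phi$ changes in total by at most

$$Cb^2\theta^3L^{9/7}=O(L^{-4/35}).$$

The passage to infinitely many replacements is justified, for fixed $n$, by convergence in probability of the series defining $X$ and $Q^\circ$.

Thus the four variables have the same joint limit as in the Gaussian case. In particular $F_b^\pm-F_{2b}^\pm\to_p0$, and (11) transfers the limit law.

*Step 4. The sample mean.* The right side of (1) differs from $Q$ by

$$\bar X^2\,\mathbf 1^T\mathbf A\mathbf 1-2\bar X\,\mathrm{Re}\,\mathbf 1^T\mathbf AX.$$

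Since $\bar X=O_p(n^{-1/2})$, the first term is uniformly $O_p(1)$. As $\theta\sqrt L=O(1)$, it remains to prove that

$$\sup|\mathbf 1^T\mathbf AX|=o_p(\sqrt{nL}).\tag{12}$$

By Minkowski's inequality, Lemma 7 also holds with $X_t$ in place of $\tilde\varepsilon_t$. I use it with $p=2$. In the smoothed case, the absolute column sums of $A_r$ have $\ell^2$ norm $O(\sqrt{m_r})$. The supremum is then $O_p(\sqrt{mL})$, which gives (12).

In the raw case, there are boundedly many Fourier frequencies with $\langle\lambda_r\rangle\le K/n_r$ for all $r$, and they contribute $O_p(\sqrt n)$. Suppose instead that $\langle\lambda_r\rangle>K/n_r$ for a given $r$, and put $z_t=\min(t,n_r+1-t)/n_r$. By Lemma 1(i) and (iv), the $t$-th column sum of $A_r$ has modulus at most

$$C\min\{1+\log(1/z_t),\ 1/(Kz_t)\}.$$

This bound has $\ell^2$ norm at most $CK^{-1/4}\sqrt{n_r}$, and each other coordinate $r'$ contributes a factor $O(\sqrt{n_{r'}})$. The expected maximum over these frequencies is at most $CK^{-1/4}\sqrt{nL}$. Since $K$ is arbitrary, (12) follows. ∎

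**Proof of Corollaries 1 and 2**

Note that $u^2/\theta\sim a_n\to\infty$. Theorem 1 with $D=\Pi^d$ gives the upper bounds in Corollary 1. The lower bounds follow by taking $D$ to be a small symmetric neighbourhood of a maximizer of $f$.

In Corollary 2, $\Psi_r=0$ and $\kappa=\gamma_E$. The Marcinkiewicz–Zygmund law gives $c_0^*/\gamma_0-1=o_p(n^{-1/3})=o_p(1/L)$, so the result follows from Theorem 2. ∎

## REFERENCES

[1] An, H.-Z., Z.-G. Chen and E. J. Hannan (1983): The maximum of the periodogram. *Journal of Multivariate Analysis*, **13**, 383-400.

[2] Arratia, R., L. Goldstein and L. Gordon (1989): Two moments suffice for Poisson approximations: the Chen-Stein method. *Annals of Probability*, **17**, 9-25.

[3] Bramson, M. (1978): Maximal displacement of branching Brownian motion. *Communications on Pure and Applied Mathematics*, **31**, 531-581.

[4] Breiman, L. (1968): *Probability.* Addison-Wesley, Reading.

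[5] Cerovecki, C., V. Characiejus and S. Hörmann (2020): The maximum of the periodogram of Hilbert space valued time series. arXiv:2007.02188.

[6] Chatterjee, S. (2005): A simple invariance theorem. arXiv:math/0508213.

[7] Chatterjee, S. (2014): *Superconcentration and Related Topics.* Springer, Cham.

[8] Davis, R. A. and T. Mikosch (1999): The maximum of the periodogram of a non-Gaussian sequence. *Annals of Probability*, **27**, 522-536.

[9] Dębicki, K. (2002): Ruin probability for Gaussian integrated processes. *Stochastic Processes and their Applications*, **98**, 151-174.

[10] Dieker, A. B. and B. Yakir (2014): On asymptotic constants in the theory of extremes for Gaussian processes. *Bernoulli*, **20**, 1600-1619.

[11] Ding, J., R. Roy and O. Zeitouni (2017): Convergence of the centered maximum of log-correlated Gaussian fields. *Annals of Probability*, **45**, 3886-3928.

[12] Esseen, C.-G. (1968): On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **9**, 290-308.

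[13] Falconi, L., A. Ferrante and M. Zorzi (2022): Mean-square consistency of the $f$-truncated M²-periodogram. arXiv:2208.11980.

[14] Fioravanti, A. and C. Jentsch (2026): Nonparametric covariance estimation with bias correction for spatial lattice processes. arXiv:2610.11860.

[15] Guyon, X. (1982): Parameter estimation for a stationary process on a d-dimensional lattice. *Biometrika*, **69**, 95-105.

[16] Heiny, J., T. Jiang, T. Pham and Y. Qi (2026): Maximum of sparsely equicorrelated Gaussian fields and applications. arXiv:2603.05306.

[17] Lin, Z. and W. Liu (2009): On maxima of periodograms of stationary processes. *Annals of Statistics*, **37**, 2676-2695.

[18] Liu, W. and W. B. Wu (2010): Asymptotics of spectral density estimates. *Econometric Theory*, **26**, 1218-1245.

[19] Ng, W. L. and C. Y. Yau (2020): Asymptotic spectral theory for spatial data. arXiv:2005.13274.

[20] Pickands, J. (1969): Upcrossing probabilities for stationary Gaussian processes. *Transactions of the American Mathematical Society*, **145**, 51-73.

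[21] Robinson, P. M. and J. M. Vidal-Sanz (2006): Modified Whittle estimation of multilateral models on a lattice. *Journal of Multivariate Analysis*, **97**, 1090-1120.

[22] Vidal-Sanz, J. M. (2009): Automatic spectral density estimation for random fields on a lattice via bootstrap. Working Paper 07-26 (corrected), Universidad Carlos III de Madrid; *TEST*, DOI 10.1007/s11749-007-0059-5.

[23] Whittle, P. (1954): On stationary processes in the plane. *Biometrika*, **41**, 434-449.

[24] Widom, H. (1966): Hankel matrices. *Transactions of the American Mathematical Society*, **121**, 1-35.

[25] Woodroofe, M. B. and J. W. Van Ness (1967): The maximum deviation of sample spectral densities. *Annals of Mathematical Statistics*, **38**, 1558-1569.
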